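\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newcommand{\dk}{\mathrm{d}_\mathrm{K}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Stability of Nearly $2$-Balanced Codes with the Kendall-$\tau$ Metric}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

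\begin{abstract}
Jany and Ravagnani showed that the only codes of Kendall-$\tau$ distance $2$ and cardinality $n!/2$ are the two cosets of the alternating group. We study, for large $n$, codes of distance $2$ in which each parity has a fixed positive share. The largest of them fall short of $n!/2$ by an explicit amount of order $n!/n^{3/2}$. Our main result is an approximate classification. A code that falls short by at most $1+\eps$ times this amount differs in $O(\sqrt{\eps}\,n!)$ codewords from a two-ball code, which consists of the even permutations near a center and the odd permutations far from it. The implied constant depends on the shares but not on $n$. We construct codes showing that the square root cannot be improved.
\end{abstract}

\section{Introduction}

The Kendall-$\tau$ distance between two permutations is the least number of exchanges of neighboring entries that turn one into the other. Codes for this distance protect data stored by rank modulation; see~\cite{BM,BE} for bounds and constructions.

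Jany and Ravagnani~\cite{JR} proved by averaging that a code of length $n$ and minimum distance greater than $\binom t2$ has at most $n!/t!$ codewords. They called the codes attaining this bound $t$-balanced. They showed that there are none for $t\ge3$, and that a $2$-balanced code consists of all the even or all the odd permutations. It is natural to ask how far below $n!/2$ this classification remains approximately true, and which codes appear when it fails.

These are isoperimetric questions. In the Hamming cube, balls have the smallest vertex boundary~\cite{Ha}, there is a version for words of one parity~\cite{KW}, and stability results are known~\cite{KL,PR}. In Gaussian space, dimension-free stability of half-spaces was proved in~\cite{MN}, with the optimal rate up to a logarithm in~\cite{El}, and with the optimal rate in~\cite{BBJ}. For the Kendall-$\tau$ graph, estimates on edge expansion are given in~\cite{CDE}. We know of no published stability theorem for that graph.

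In this paper we prove one. Consider codes of distance at least $2$ with $\alpha\,n!/2$ even codewords, where $\alpha$ stays away from $0$ and $1$ and $n$ is large. As a first step, we show that the largest fall short of $n!/2$ by about $3I(\alpha)\,n!/n^{3/2}$, where $I$ is the Gaussian isoperimetric function (Section~\ref{sec:avg}). The main result, Theorem~\ref{thm:main}, states that a code whose shortfall is at most $1+\eps$ times this quantity is within $O(\sqrt\eps\,n!)$ codewords of a \emph{two-ball code}. Theorem~\ref{thm:sharp} gives codes for which this order is attained. We also deduce a stability theorem for the vertex boundary of sets whose density stays away from $0$ and $1$.

We puncture one entry at a time, as in~\cite{JR}, and use the function $I$ as in the inductive and martingale proofs of Gaussian isoperimetry~\cite{Bo,BaM}. Measuring closeness to an extremal set through a barycenter follows~\cite{El,BBJ}. The new step is to puncture from both ends. A short prefix of a permutation suggests a center, and so does a short suffix. We show that the two suggestions nearly agree. Since prefix and suffix are only weakly dependent, both suggestions must then be nearly constant.

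\section{Codes of Distance Two for the Kendall-$\tau$ Metric}\label{sec:prelim}

This section fixes the terminology and lists the known results that we use.

\begin{notation}
We write $\sigma\in\Sy_n$ as the word $[\sigma(1)\cdots\sigma(n)]$, and $s_i(\sigma)$ is this word with the entries in positions $i$ and $i+1$ exchanged. The distance $\dk(\pi,\sigma)$ is the number of pairs of symbols that occur in opposite orders in $\pi$ and $\sigma$. A \emph{class} is the alternating group $A_n$ or its complement.

For $c,c'\in\mathbb R^n$ we let $\langle c,c'\rangle=\frac1n\sum_ac_ac'_a$. For $S\subseteq[n]$, the seminorm $\|c\|_S$ is the standard deviation of $c_a$ for uniform $a\in S$, and $\|c\|=\|c\|_{[n]}$.

Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $0\le I<0.4$ and $I''=-1/I$.
\end{notation}

\begin{definition}
Let $E$ be a subset of a class of $\Sy_n$, $n\ge2$. Its \emph{neighborhood}, \emph{density} and \emph{defect} are
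$$\Gamma(E)=\bigcup_is_i(E),\qquad \alpha(E)=\frac{|E|}{n!/2},\qquad \delta(E)=\frac{|\Gamma(E)|-|E|}{n!/2}\in[0,1].$$
\end{definition}

If a code $\mC$ has minimum distance $\dk(\mC)\ge2$ and even part $E$, then its odd part avoids $\Gamma(E)$. Therefore
\begin{equation}\label{eq:code}
|\mC|\le\frac{n!}2\,(1-\delta(E)).
\end{equation}

For $c\in\mathbb R^n$ and $\pi\in\Sy_n$ we put
$$Z_c(\sigma)=\frac{\sqrt3}{n^{3/2}}\sum_i(n+1-2i)\,c_{\sigma(i)},\qquad
W_\pi(\sigma)=\frac6{n^{3/2}}\Big(\frac12\binom n2-\dk(\pi,\sigma)\Big),$$
and $\rho^\pi_a=\sqrt3\,(n+1-2\pi^{-1}(a))/n$. The vector $\rho^\pi$ has mean $0$ and $\|\rho^\pi\|^2=1-n^{-2}$. In the list below, $\sigma$ is uniform in $\Sy_n$.

\begin{itemize}
\item[(i)] \textbf{Inversion table.} Let $U_m$ count the symbols smaller than $m$ that lie to the right of $m$. The $U_m$ are independent and uniform on $\{0,\dots,m-1\}$. For $k\le0.9n$, the sum $w_k=U_{k+1}+\dots+U_n$ is asymptotically normal with variance $(n^3-k^3)/36+O(n^2)$. Its distribution is log-concave, so it satisfies the local limit theorem~\cite{Be}.

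\item[(ii)] \textbf{Rank statistics.} If $c,c'$ have bounded entries and mean $0$, and $\|c\|,\|c'\|\to1$, then $(Z_c,Z_{c'})$ is asymptotically a pair of jointly normal standard variables with correlation $\langle c,c'\rangle$; see~\cite{Ho}. Moreover $Z_{\rho^\pi}-W_\pi\to0$ in $L^2$; see~\cite{Da}. Both facts also hold for $\sigma$ uniform in a class, because $s_1$ exchanges the classes and changes these statistics by $o(1)$.

\item[(iii)] \textbf{Concentration}; see~\cite{Ma}. If exchanging any two entries changes $R(\sigma)$ by at most $D$, then $\PP(|R-\E R|>\lambda)\le2\exp(-\lambda^2/(16D^2n))$. In particular, let $c$ be a fixed vector with bounded entries, and let $S'$ be a uniform subset of $S\subseteq[n]$ of a given size at least $n/2$. The mean and standard deviation of $c$ on $S'$ are then within $o(1)$ of those on $S$, except with probability $\exp(-\Omega(\sqrt n))$. We refer to this as \emph{sampling}.

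\item[(iv)] \textbf{Uniform convexity}; see~\cite{RX}. For a real random variable $F$ and $1<q\le2$,
$$\|F\|_{L^q}^2\ge(\E F)^2+(q-1)\|F-\E F\|_{L^q}^2.$$
\end{itemize}

\section{Averaging Bound and Two-Ball Codes}\label{sec:avg}

In this section we refine the averaging bound for $t=2$ by taking the number of even codewords into account. Throughout, $E$ is a subset of a class of $\Sy_m$, with density $\alpha$ and defect $\delta$.

Let $E^{i,a}=\{\sigma\in E:\sigma(i)=a\}$. Deleting the first entry from the elements of $E^{1,a}$ and renumbering the symbols gives a subset $E_a$ of a class of $\Sy_{m-1}$. Since $\Gamma(E_a)\subseteq\Gamma(E)_a$, for $m\ge3$ we have
\begin{equation}\label{eq:avg}
\alpha=\frac1m\sum_a\alpha(E_a),\qquad \delta\ge\frac1m\sum_a\delta(E_a).
\end{equation}
In a balanced code all first entries are equally frequent~\cite{JR}. We begin with an approximate form of this property.

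\begin{lemma}\label{lem:crude}
For $m\ge3$ and all $i,a$ we have $\big||E^{i,a}|-|E|/m\big|\le|\Gamma(E)|-|E|$. In particular, $|\alpha(E_a)-\alpha|\le m\delta$.
\end{lemma}

\begin{proof}
For $m=3$ the left side is $0$ if $E$ is empty or a whole class. Otherwise it is at most $1$, and the right side is $1$.

Let $m\ge4$, and put $e_i=|E^{i,a}|$ and $e_i'=|\Gamma(E)^{i,a}|$. Some $s_j$ fixes position $i$, so $e_i'\ge e_i$. Also $e'_i\ge e_{i\pm1}$, that is, $e_{i\pm1}-e_i\le e_i'-e_i$. Summing from the position of the smallest $e_i$ to that of the largest gives
$$\max_i e_i-\min_i e_i\le\sum_i(e_i'-e_i)=|\Gamma(E)|-|E|.$$
The average of the $e_i$ is $|E|/m$, and the statement follows.
\end{proof}

The next lemma bounds the preference of $E$ for placing symbols of high score early.

\begin{lemma}\label{lem:flow}
Let $m\ge5$, $c\in[-1,1]^m$ and $\theta\in[0,1]^{m-1}$, and let $\pi$ list the symbols in nonincreasing order of $c$. For $\sigma$ uniform in the class of $E$ and an absolute constant $K$,
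$$\E\Big[\one_E(\sigma)\sum_i\theta_i\,(c_{\sigma(i)}-c_{\sigma(i+1)})\Big]\le\delta\Big(\frac{\langle c,\rho^\pi\rangle}{\sqrt3}\sum_i\theta_i+Km^{2/3}\Big)+Km^{-10}.$$
Moreover, $0\le\langle c,\rho^\pi\rangle\le\|c\|$.
\end{lemma}

\begin{proof}
Let $h_i(\sigma)=\max\{c_{\sigma(i+1)}-c_{\sigma(i)},0\}$ and $X_j=\Gamma(E)\setminus s_j(E)$, so that $|X_j|=\delta\,m!/2$. If $|i-j|\ge2$, then $c_{\sigma(i)}-c_{\sigma(i+1)}=h_i(s_i(\sigma))-h_i(s_j(\sigma))$. As $h_i\ge0$ and $s_i(E)\subseteq\Gamma(E)$, we get
$$\sum_{\sigma\in E}(c_{\sigma(i)}-c_{\sigma(i+1)})\le\sum_{\sigma\in X_j}h_i(\sigma).$$
Use $j=1$ for $i\ge3$, and use $j=4$ together with $h_i\le2$ for $i\le2$. The expectation in the statement is then at most $\frac2{m!}\sum_{\sigma\in X_1}(R(\sigma)+4)$, where $R=\sum_i\theta_ih_i$.

The mean of $h_i$ over $\Sy_m$ is
$$\frac1{m(m-1)}\sum_{p<q}(c_{\pi(p)}-c_{\pi(q)})=\frac m{m-1}\cdot\frac{\langle c,\rho^\pi\rangle}{\sqrt3}.$$
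Exchanging two entries changes $R$ by at most $8$. By (iii), $R$ exceeds its mean by more than $m^{2/3}$ on at most a fraction $2\exp(-\Omega(m^{1/3}))$ of $\Sy_m$. Since $R\le2m$ everywhere, the inequality follows. The last assertion follows from the formula for the mean and from Cauchy--Schwarz.
\end{proof}

\begin{corollary}\label{cor:var}
For $m\ge5$, the variance $V=\frac1m\sum_a(\alpha(E_a)-\alpha)^2$ satisfies
$$V\le\Big(\frac{m^2}{12}+O(m^{5/3})\Big)\delta^2+O(m^{-9}).$$
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:crude} we may assume $\delta>0$ and apply Lemma~\ref{lem:flow} with $c_a=(\alpha(E_a)-\alpha)/(m\delta)$ and $\theta_i=(m-i)/m$. Since $c$ has mean $0$, the sum inside the expectation equals $c_{\sigma(1)}$. The expectation is therefore $V/(m\delta)$, and
$$V\le\frac{m\delta}{\sqrt{12}}\sqrt V+Km^{5/3}\delta^2+Km^{-9}.$$
The first term on the right is at most $V/2+m^2\delta^2/24$.
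\end{proof}

We can now prove the refined bound.

\begin{theorem}\label{thm:bound}
Uniformly over all subsets $E$ of a class of $\Sy_n$, we have $\delta(E)\ge(6I(\alpha(E))-o(1))\,n^{-3/2}$. Hence a code with $\dk(\mC)\ge2$ and $\alpha\,n!/2$ even codewords satisfies
$$|\mC|\le\frac{n!}2\Big(1-\frac{6I(\alpha)-o(1)}{n^{3/2}}\Big).$$
\end{theorem}

\begin{proof}
Fix $\zeta>0$, let $n$ be large, and put $\lambda_m^2=\zeta n^3+\sum_{j\le m}(j^2/12+\zeta n^2)$. We show by induction on $m\le n$ that
$$\delta\ge I(\alpha)/\lambda_m-\zeta n^{-3/2}$$
for every subset of a class of $\Sy_m$. For $m=2$ we have $I(\alpha)=0$.

Suppose that $E$ is a counterexample for some $m\ge3$. Then $I(\alpha)\ge\zeta^{3/2}$ and $\delta\le I(\alpha)/\lambda_m=O(n^{-3/2})$. By Lemma~\ref{lem:crude}, each $\alpha(E_a)$ is within $O(n^{-1/2})$ of $\alpha$. The same lemma for $m<\sqrt n$, and Corollary~\ref{cor:var} for $m\ge\sqrt n$, give $V\le(m^2/12+o(n^2))\,I(\alpha)^2/\lambda_m^2$. Since $I''=-1/I$, Taylor's formula yields
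$$\frac1m\sum_aI(\alpha(E_a))\ge I(\alpha)-\frac{(1+o(1))V}{2I(\alpha)}\ge I(\alpha)\Big(1-\frac{\lambda_m^2-\lambda_{m-1}^2}{2\lambda_m^2}\Big)\ge I(\alpha)\frac{\lambda_{m-1}}{\lambda_m}.$$
By \eqref{eq:avg} and the induction hypothesis, $E$ is not a counterexample after all.

Finally, $\lambda_n^2=(1/36+2\zeta+o(1))n^3$ and $\zeta$ is arbitrary. The bound for codes follows from~\eqref{eq:code}.
\end{proof}

Thus a code of distance $2$ with $(1-o(n^{-3/2}))\,n!/2$ codewords lies in one class, apart from $o(n!)$ of them. The following codes show that $n^{-3/2}$ is the threshold.

\begin{definition}
The \emph{two-ball code} with center $\pi\in\Sy_n$ and radius $r$ is
$$\mB(\pi,r)=\{\sigma\text{ even}:\dk(\pi,\sigma)\le r\}\cup\{\sigma\text{ odd}:\dk(\pi,\sigma)\ge r+2\}.$$
For $k\ge2$ and $w_k$ as in (i), we also let
$$\mD(k,r)=\{\sigma\text{ even}:w_k(\sigma)\le r\}\cup\{\sigma\text{ odd}:w_k(\sigma)\ge r+2\}.$$
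\end{definition}

The odd part of $\mB(\pi,r)$ is the odd part of a ball around the reverse of $\pi$, which explains the name. Both codes have minimum distance at least $2$, since each $s_i$ changes $\dk(\pi,\cdot)$ and $w_k$ by at most $1$. For even $r$ we have $\mD(2,r)=\mB(\mathrm{id},r)$.

\begin{proposition}\label{prop:constr}
Fix $\alpha\in(0,1)$ and $\kappa\in[0,0.9]$, and let $k=\max\{2,\lfloor\kappa n\rfloor\}$. For a suitable even $r$, the code $\mD(k,r)$ has $(\alpha+o(1))\,n!/2$ even codewords and
$$|\mD(k,r)|=\frac{n!}2\Big(1-\frac{6I(\alpha)+o(1)}{\sqrt{1-\kappa^3}\;n^{3/2}}\Big).$$
In particular, two-ball codes attain the bound of Theorem~\ref{thm:bound} up to its error term.
\end{proposition}

\begin{proof}
Exchanging the symbols $1$ and $2$ preserves $w_k$ and changes the parity, so $w_k$ is independent of the parity. The even part therefore has density $\PP(w_k\le r)$, and $|\mD(k,r)|=\frac{n!}2(1-\PP(w_k=r+1))$. Choose $r$ within $2$ of the $\alpha$-quantile of $w_k$ and apply (i).
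\end{proof}

\begin{example}
Two-ball codes are not always exactly optimal. In $\Sy_5$, consider the six even permutations whose first two entries form $\{1,2\}$, and the six whose first three entries form $\{1,2,3\}$. Each family has $12$ neighbors. The families share $[12345]$ and $[21354]$, which together have $6$ neighbors. Their union thus has $10$ elements and at most $18$ neighbors, and it extends to a code with at least $52$ codewords. A two-ball code with $10$ even codewords has $51$.
\end{example}

\begin{definition}
Let $\eps>0$. A code $\mC\subseteq\Sy_n$ with $\alpha\,n!/2$ even codewords is \emph{$\eps$-optimal} if $\dk(\mC)\ge2$ and
$$|\mC|\ge\frac{n!}2\Big(1-(1+\eps)\frac{6I(\alpha)}{n^{3/2}}\Big).$$
\end{definition}

This raises two questions. Must an $\eps$-optimal code resemble a two-ball code? If so, how closely?

\section{Classification and Sharpness}\label{sec:class}

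We answer both questions for $\alpha$ bounded away from $0$ and $1$. We first follow the even part of an $\eps$-optimal code through repeated puncturing.

\begin{notation}\label{not:run}
Fix $\beta\in(0,1/2]$ and an $\eps>0$ that is sufficiently small in terms of $\beta$. Let $E$ be the even part of an $\eps$-optimal code in $\Sy_n$, with density $\alpha\in[\beta,1-\beta]$, and let $\sigma$ be uniform in $A_n$. The letter $K$ denotes constants that depend only on $\beta$. Terms $o(1)$ may depend on $\beta$ and $\eps$ but are uniform in everything else. For large $n$ they can be absorbed into $K\eps$.

Suppose that $l\le n/500$ entries of $\sigma$ have been revealed, one at a time, each from the left or the right end according to a fixed schedule. Let $E_l$ and $\Gamma_l$ consist of the elements of $E$ and $\Gamma(E)$ that agree with the revealed entries. Put
$$x_l=1-\frac ln,\qquad M_l=\frac{|E_l|}{(n-l)!/2},\qquad \nu_l=\frac{n^{3/2}}6\cdot\frac{|\Gamma_l|-|E_l|}{(n-l)!/2},\qquad g_l=x_l^{-3/2}I(M_l).$$
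Define $v_l\ge0$ by writing the conditional variance of $M_{l+1}$ as $3x_l^2v_l^2/n$.
\end{notation}

Both $M_l$ and $\nu_l$ are martingales, and the punctured set $E_l$ has defect at most $6n^{-3/2}\nu_l$. The results of Section~\ref{sec:avg} apply at either end by reversal. They give
\begin{equation}\label{eq:basic}
\nu_l\ge g_l-o(1),\qquad v_l\le(1+o(1))\nu_l+o(1),\qquad |M_{l+1}-M_l|\le6x_l\nu_l/\sqrt n.
\end{equation}
Together with \eqref{eq:code}, we get $I(\alpha)-o(1)\le\nu_0\le(1+\eps)I(\alpha)$.

\begin{lemma}\label{lem:run}
For every schedule of $N\le n/500$ steps the following hold.
\begin{enumerate}
\item[(a)] $\sum_{l<N}\E[\nu_l-v_l]\le K\eps n$.
\item[(b)] There is an event $B$, determined by the revealed entries, outside which $\nu_N\le1$, and such that
$$\E[\nu_N\one_B]\le K\eps,\qquad \PP(B)\le K\eps^{3/4},\qquad \E[\nu_N^{-3}\one_{B^c}]\le K.$$
\end{enumerate}
\end{lemma}

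\begin{proof}
Let $T$ be the first $l\le N$ with $\nu_l>2g_l$ or $I(M_l)<\eps^{1/4}$, and let $T=\infty$ if there is none. Then $T>0$. Put $B=\{T\le N\}$. For $l<T$ we have $\nu_l\le2g_l\le1$, the next step of $M_l$ is $O(n^{-1/2})$, and $M_l$ lies in a compact subinterval of $(0,1)$ that depends only on $\eps$. The second-order Taylor expansions below therefore have error $o(1/n)$.

Let $Y_l=\nu_l-g_l$, so that $Y_0\le\eps$ and $Y_l\ge-o(1)$. For $l<T$, the conditional mean of $Y_{l+1}-Y_l$ is
$$\frac3{2nx_l}\cdot\frac{v_l^2-g_l^2}{g_l}+o(1/n)\le\frac{5Y_l-(\nu_l-v_l)+o(1)}n.$$
Here we used $v_l^2-g_l^2=Y_l(\nu_l+g_l)-(\nu_l-v_l)(\nu_l+v_l)$ and \eqref{eq:basic}. Thus $y_l=\E Y_{\min(l,T)}$ and $d_l=\E[(\nu_l-v_l)\one_{l<T}]$ satisfy
$$y_{l+1}\le y_l+\frac{5y_l-d_l+o(1)}n,\qquad y_l\ge-o(1),\qquad d_l\ge-o(1).$$
Iterating gives $y_l\le K\eps$ for all $l\le N$. Summing then gives $\sum_{l<N}d_l\le K\eps n$.

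Next let $\Psi_a(M)=\exp(az^2)$, where $z=\Phi^{-1}(M)$. For $2\le a\le3$ we have
$$I^2\Psi_a''=(4a^2z^2+2az^2+2a)\Psi_a\le(42z^2+6)\Psi_a.$$
For $l<T$ the conditional variance of $M_{l+1}$ is at most $13I(M_l)^2/n$. Put $a_l=3-300l/n\in[2,3]$. With $z=\Phi^{-1}(M_l)$, the conditional mean of $\Psi_{a_{l+1}}(M_{l+1})$ is at most
$$e^{-300z^2/n}\Big(1+\frac{273z^2+39+o(1)}n\Big)\Psi_{a_l}(M_l)\le\Big(1+\frac{40}n\Big)\Psi_{a_l}(M_l).$$
Since $I^{-4}$ is a constant multiple of $\Psi_2$, we obtain
\begin{equation}\label{eq:neg}
\E\big[I(M_{\min(N,T)})^{-4}\big]\le K.
\end{equation}

Let $B_1$ be the part of $B$ where $\nu_T>2g_T$. On $B_1$ we have $\nu_T\le2Y_T$, so $\E[\nu_T\one_{B_1}]\le K\eps$. We also have $\nu_T\ge2I(M_T)\ge\eps^{1/4}$ there, because the last step is $o(1)$. Hence $\PP(B_1)\le K\eps^{3/4}$. On $B\setminus B_1$ we have $\nu_T\le1$, and this event has probability at most $K\eps$ by \eqref{eq:neg}. Therefore $\PP(B)\le K\eps^{3/4}$ and $\E[\nu_N\one_B]=\E[\nu_T\one_B]\le K\eps$. Outside $B$ we have $I(M_N)/2\le\nu_N\le1$, and \eqref{eq:neg} completes (b).

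Finally, $\E[\nu_l-v_l]\le d_l+\E[\nu_T\one_B]$, which gives (a).
\end{proof}

The last ingredient says that a short prefix and a short suffix are weakly dependent. It is a hypercontractive inequality, and it is tensorized in the usual way~\cite{AG}.

\begin{lemma}\label{lem:hyper}
Let $j,k\le n/1000$. Let $\phi$ be a function of the first $j$ entries of $\sigma$ and $\psi$ a function of the last $k$ entries, both with values in $[0,14]$. Then
$$\E[\phi\psi]\le\|\phi\|_{L^{3/2}}\|\psi\|_{L^{3/2}}+o(1).$$
\end{lemma}

\begin{proof}
Let $p=1/500$, and let $X,X'$ be indicators of disjoint events of probability $p$. For functions $F,G\ge0$ on $\{0,1\}$,
$$\E[F(X)G(X')]=\E F\,\E G-p^2(F(1)-F(0))(G(1)-G(0)).$$
By (iv), $\|F\|_{L^{3/2}}^2-(\E F)^2$ is at least $\frac12p^{4/3}(1-p)^2(F(1)-F(0))^2\ge p^2(F(1)-F(0))^2$, and similarly for $G$. Cauchy--Schwarz now gives $\E[F(X)G(X')]\le\|F\|_{L^{3/2}}\|G\|_{L^{3/2}}$. Applying this to one coordinate at a time extends it to functions of $n$ independent copies of $(X,X')$.

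The two ends of $\sigma$ have the same joint law in $A_n$ as in $\Sy_n$. Generate a uniform element of $\Sy_n$ by sending each symbol independently to a first, middle or last block, with probabilities $p$, $1-2p$, $p$, and ordering each block uniformly. Replace $\phi$ by $0$ if the first block has fewer than $j$ symbols, and $\psi$ by $0$ if the last has fewer than $k$. This changes $\E[\phi\psi]$ by $o(1)$. Given the blocks, the two functions are independent, and their conditional means depend only on the first and the last block, respectively. Apply the inequality above to these means and use Jensen's inequality.
\end{proof}

We now prove the main result.

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1/2]$ there is a constant $K$ with the following property. Let $\eps>0$ and $n\ge n_0(\beta,\eps)$. If $\mC\subseteq\Sy_n$ is $\eps$-optimal and its even part has density in $[\beta,1-\beta]$, then there are $\pi$ and $r$ such that
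$$|\mC\,\triangle\,\mB(\pi,r)|\le K\sqrt\eps\;n!.$$
\end{theorem}

\begin{proof}
By enlarging $K$ we may assume that $\eps$ is small, and we use Notation~\ref{not:run}. If $F$ is a revealed prefix, suffix, or pair of both, we write $\nu_F$ for the corresponding value of $\nu$, and $\|c\|_F$ for the standard deviation of $c$ over the symbols \emph{not} occurring in $F$. Since $0\le\nu_F\le n^{3/2}$, the exceptional events in sampling contribute $o(1)$ to all expectations below. We do not mention them again.

For weights $\theta_i\ge0$ put $|\theta|=\frac1n\sum_i\theta_i$ and
$$\Lambda(\theta,c)=\frac{\sqrt{3n}}6\,\E\Big[\one_E(\sigma)\sum_i\theta_i\,(c_{\sigma(i)}-c_{\sigma(i+1)})\Big].$$
Suppose that $\theta$ and $c$ have bounded entries, that $c$ is a function of $F$, and that $\theta_i=0$ unless positions $i$ and $i+1$ are both unrevealed. Applying Lemma~\ref{lem:flow} conditionally on $F$ gives
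\begin{equation}\label{eq:upper}
\Lambda(\theta,c)\le|\theta|\,\E\big[\nu_F\|c\|_F\big]+o(1).
\end{equation}
Our goal is a single deterministic vector $c$ for which this is nearly an equality. We first find two random ones.

Apply Lemma~\ref{lem:run}(a) to $\lfloor n/1000\rfloor$ steps from the left, and choose $j\le n/1000$ with $\E[\nu_j-v_j]\le K\eps$. Choose $k\le n/1000$ in the same way from the right. Let $w$ be the prefix of $\sigma$ of length $j$, and $u$ its suffix of length $k$. Put $\theta^+_i=(n-i)/(n-j)$ for $i>j$ and $\theta^-_i=i/(n-k)$ for $i<n-k$, with all other weights $0$.

\medskip
\textbf{Claim 1.} There is a vector $c^w$, determined by $w$ and indexed by the symbols outside $w$, with mean $0$, standard deviation $1$ and entries in $[-7,7]$, such that
$$\Lambda(\theta,c^w)\ge|\theta|\nu_0-K\eps\quad\text{whenever }0\le\theta\le3\theta^+.$$
There is a vector $c^u$ with the same properties for $u$ and $\theta^-$.

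\smallskip
\textit{Proof of Claim 1.} Let $\xi_a$ be the value of $M_{j+1}-M_j$ when $\sigma(j+1)=a$. If $v_j>\nu_j/2$, let $c^w=\xi/\|\xi\|_w$. By \eqref{eq:basic} its entries are at most $\sqrt{12}\,\nu_j/v_j<7$ in absolute value. Otherwise let $c^w$ be an arithmetic progression with mean $0$ and standard deviation $1$.

For $\theta=\theta^+$, the sum in the definition of $\Lambda$ equals $c^w_{\sigma(j+1)}$. Conditionally on $w$, the contribution to $\Lambda(\theta^+,c^w)$ is therefore $x_jv_j/2$ in the first case. In the second case it is at least $-x_jv_j/2$, by Cauchy--Schwarz. In both cases it is at least
$$\frac{x_j}2\big(\nu_j-3(\nu_j-v_j)\big)-o(1)(1+\nu_j).$$
As $|\theta^+|=x_j/2+o(1)$, we get $\Lambda(\theta^+,c^w)\ge|\theta^+|\nu_0-K\eps$. For general $\theta$, write $\Lambda(\theta,c^w)=3\Lambda(\theta^+,c^w)-\Lambda(3\theta^+-\theta,c^w)$ and bound the last term by \eqref{eq:upper}.

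For $\theta^-$ the sum equals $-c^u_{\sigma(n-k)}$, and the same argument applies with the sign of $\xi$ reversed.

\medskip
\textbf{Claim 2.} The discrepancy $\Delta(w,u)=\|c^w-c^u\|_{wu}$ satisfies $\E[\nu_{wu}\Delta^2]\le K\eps$ and $\|\Delta\|_{L^{3/2}}\le K\sqrt\eps$.

\smallskip
\textit{Proof of Claim 2.} Let $\theta$ be the indicator of $n/3\le i\le2n/3$. Then $\theta\le3\theta^+$ and $\theta\le3\theta^-$, so Claim~1 gives $\Lambda(\theta,c^w+c^u)\ge2|\theta|\nu_0-K\eps$. By sampling, $\|c^w\|_{wu}$ and $\|c^u\|_{wu}$ are $1+o(1)$. The parallelogram law then gives $\|c^w+c^u\|_{wu}\le2-\Delta^2/4+o(1)$. The first bound follows from \eqref{eq:upper} with $F=(w,u)$.

Let $B$ be the event of Lemma~\ref{lem:run}(b) for the schedule that reveals $w$ and then $u$. Since $\Delta\le14$, H\"older's inequality gives
$$\E\Delta^{3/2}\le\E[\nu_{wu}\Delta^2]^{3/4}\,\E[\nu_{wu}^{-3}\one_{B^c}]^{1/4}+K\,\PP(B)\le K\eps^{3/4}.$$

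\medskip
\textbf{Claim 3.} There is a deterministic $c\in[-14,14]^n$ with $\|c\|=1$ and
$$\E\big[\nu_w\|c^w-c\|_w^2\big]+\E\big[\nu_u\|c^u-c\|_u^2\big]\le K\eps.$$

\smallskip
\textit{Proof of Claim 3.} Let $w'$ be an independent copy of $w$, and let $D(w,w')$ be the root mean square of $c^w-c^{w'}$ over the symbols outside $w$ and $w'$. Choose a uniform word $u'$ of $k$ distinct symbols outside $w$ and $w'$. By symmetry, both $(w,u')$ and $(w',u')$ have the law of $(w,u)$. Let $S$ be the set of symbols outside all three words, so that $|S|\ge n/2$.

By sampling, $c^w$ and $c^{w'}$ have mean $o(1)$ on the symbols outside $w$ and $w'$. Sampling again, now with $w$ and $w'$ fixed, we find
$$D(w,w')\le\|c^w-c^{w'}\|_S+o(1)\le\sqrt2\,\big(\Delta(w,u')+\Delta(w',u')\big)+o(1).$$
Hence $\|D\|_{L^{3/2}}\le K\sqrt\eps$ by Claim~2.

Put $c_a=\E[c^w_a\mid a\notin w]$, $\phi(w)=\|c^w-c\|_w$ and $\psi(u)=\|c^u-c\|_u$. For $a\notin w$,
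$$c^w_a-c_a=\frac n{n-j}\,\E_{w'}\big[(c^w_a-c^{w'}_a)\one_{a\notin w'}\big].$$
The triangle inequality gives $\phi(w)\le2\,\E_{w'}D(w,w')$, so $\|\phi\|_{L^{3/2}}\le K\sqrt\eps$. By sampling, $|\phi-\psi|\le\Delta+o(1)$, so also $\|\psi\|_{L^{3/2}}\le K\sqrt\eps$. Lemma~\ref{lem:hyper} now gives $\E[\phi\psi]\le K\eps$. Using $\phi^2+\psi^2=2\phi\psi+(\phi-\psi)^2$, Lemma~\ref{lem:run}(b) and Claim~2, we obtain
$$\E[\nu_w\phi^2]+\E[\nu_u\psi^2]=\E[\nu_{wu}(\phi^2+\psi^2)]\le2\E[\phi\psi]+K\,\E[\nu_{wu}\one_B]+\E[\nu_{wu}\Delta^2]+o(1)\le K\eps.$$

Finally, sampling gives $\big|\|c\|-1\big|\le\phi+o(1)$, and hence $\big|\|c\|-1\big|\le K\sqrt\eps$. Replacing $c$ by $c/\|c\|$ changes $\phi$ and $\psi$ by at most $K\sqrt\eps$, which preserves the bound.

\medskip
\textbf{Claim 4.} There is $\pi\in\Sy_n$ with $\E[\one_EW_\pi]\ge I(\alpha)-K\eps$.

\smallskip
\textit{Proof of Claim 4.} By sampling, $\|c\|_w=1+o(1)$. Therefore $\|2c^w-c\|_w^2=1+2\|c^w-c\|_w^2+o(1)$, and $\|2c^w-c\|_w\le1+\|c^w-c\|_w^2+o(1)$. For $0\le\theta\le\theta^+$, Claims~1 and~3 and \eqref{eq:upper} give
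$$\Lambda(\theta,c)=2\Lambda(\theta,c^w)-\Lambda(\theta,2c^w-c)\ge|\theta|\nu_0-K\eps.$$
The same holds for $0\le\theta\le\theta^-$. The weights $\theta^*_i=i(n-i)/n^2$ are at most $\theta^-_i$ for $i\le n/2$ and at most $\theta^+_i$ for $i>n/2$. Adding the two halves, we see that the bound holds for $\theta^*$ as well.

We have $|\theta^*|=1/6+o(1)$. For every deterministic vector $c'$, summation by parts gives
$$6\Lambda(\theta^*,c')=\E[\one_EZ_{c'}]=\langle b,c'\rangle,\qquad\text{where } b_a=\sqrt{3/n}\;\E\big[\one_E(\sigma)(n+1-2\sigma^{-1}(a))\big].$$
The vector $b$ has mean $0$, so $\|b\|\ge\langle b,c\rangle\ge\nu_0-K\eps$. Its entries are bounded, by Lemma~\ref{lem:crude} and $\delta(E)=O(n^{-3/2})$.

Let $\pi$ list the symbols in nonincreasing order of $b$. Lemma~\ref{lem:flow}, applied to $\theta^*$ and a constant multiple of $b$, gives $\|b\|^2\le\nu_0\langle b,\rho^\pi\rangle+o(1)$. Hence
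$$\E[\one_EZ_{\rho^\pi}]=\langle b,\rho^\pi\rangle\ge\nu_0-K\eps.$$
The claim follows from (ii) and $\nu_0\ge I(\alpha)-o(1)$.

\medskip
To finish, let $z=-\Phi^{-1}(\alpha)$. The set $H=\{W_\pi\ge z\}\subseteq\Sy_n$ is a ball around $\pi$, say of radius $r$. By (ii), $\PP(H)=\alpha+o(1)$ and $\E[\one_HW_\pi]=I(\alpha)+o(1)$. Claim~4 gives
$$\E\big[|\one_H-\one_E|\,|W_\pi-z|\big]=\E\big[(\one_H-\one_E)(W_\pi-z)\big]\le K\eps.$$
Consequently,
$$\PP(\sigma\in E\,\triangle\,H)\le\PP(|W_\pi-z|\le\sqrt\eps)+K\sqrt\eps\le K\sqrt\eps.$$
This settles the even part of $\mC$. Since $s_1$ changes $W_\pi$ by $o(1)$, the set $s_1(E)$ differs from $H\setminus A_n$ in at most $K\sqrt\eps\,n!$ elements. The odd part of $\mC$ avoids $s_1(E)$ and has $n!/2-|E|-o(n!)$ elements. It therefore contains all but $o(n!)$ of the odd permutations outside $s_1(E)$. The sphere of radius $r+1$ has $o(n!)$ elements, and the theorem follows.
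\end{proof}

The square root in Theorem~\ref{thm:main} is best possible. To see this, we ignore the relative order of the smallest symbols.

\begin{theorem}\label{thm:sharp}
For every $\alpha\in(0,1)$ there is $\gamma>0$ with the following property. For $\eps\in(0,1/2]$ and all large $n$, there is an $\eps$-optimal code with $(\alpha+o(1))\,n!/2$ even codewords that differs from every two-ball code in at least $\gamma\sqrt\eps\,n!$ codewords.
\end{theorem}

\begin{proof}
Take the code $\mD(k,r)$ of Proposition~\ref{prop:constr} with $\kappa=\eps^{1/3}$. It is $\eps$-optimal for large $n$, because $(1-\eps)^{-1/2}<1+\eps$. Its even part $E$ is invariant under the group $G$ of even relabelings of the symbols $1,\dots,k$.

Let $H$ be the even part of a two-ball code with center $\pi$, and let $\eta$ be the density of $E\,\triangle\,H$. We may assume $\eta\le\min\{\alpha,1-\alpha\}/2$. Then $H=\{W_\pi\ge z\}\cap A_n$, with $|z|$ bounded in terms of $\alpha$. For every $g\in G$, the invariance of $E$ shows that $W_\pi$ and $W_{g\pi}$ lie on opposite sides of $z$ with probability at most $2\eta$.

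The group $G$ is transitive on $[k]$, and $k$ distinct integers have variance at least $(k^2-1)/12$. The average of $\|\rho^\pi-\rho^{g\pi}\|^2$ over $G$ is therefore
$$\frac{2k}n\,\|\rho^\pi\|_{[k]}^2\ge\frac{2k(k^2-1)}{n^3}=2\eps-o(1).$$
Choose $g$ with $\langle\rho^\pi,\rho^{g\pi}\rangle\le1-\eps+o(1)$.

Two jointly normal standard variables with correlation $1-\eps$ have independent half-sum and half-difference, of variances $1-\eps/2$ and $\eps/2$. They lie on opposite sides of $z$ with probability at least $\gamma'\sqrt\eps$, where $\gamma'>0$ depends only on $\alpha$. This probability increases as the correlation decreases. By (ii), $2\eta\ge\gamma'\sqrt\eps-o(1)$.
\end{proof}

We end with the consequence for the vertex boundary $\partial A$, the set of permutations at distance exactly $1$ from $A$.

\begin{corollary}
For every $\beta\in(0,1/2]$ there is $K$ such that the following holds for $\eps>0$ and $n\ge n_0(\beta,\eps)$. If $A\subseteq\Sy_n$ has $\alpha\,n!$ elements, $\alpha\in[\beta,1-\beta]$, and $|\partial A|\le(1+\eps)\,6I(\alpha)\,n!/n^{3/2}$, then $A$ differs from a Kendall-$\tau$ ball in at most $K\sqrt\eps\,n!$ elements.
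\end{corollary}

\begin{proof}
Let $E$ and $E'$ be the even and odd parts of $A$. Both $\Gamma(E)$ and $\Gamma(E')$ lie in $A\cup\partial A$. Hence $|E'\,\triangle\,s_1(E)|\le|\partial A|=o(n!)$ and $\delta(E)+\delta(E')\le2|\partial A|/n!$. In particular, both parts have density $\alpha+o(1)$. By Theorem~\ref{thm:bound} applied to $E'$, the code formed by $E$ and the odd permutations outside $\Gamma(E)$ is $3\eps$-optimal. Theorem~\ref{thm:main}, with $\beta/2$ in place of $\beta$, shows that $E$ is within $K\sqrt\eps\,n!$ elements of the even part of a ball. Applying $s_1$ shows the same for $E'$ and the odd part of that ball.
\end{proof}

\section{Conclusion}

The classification of $2$-balanced codes remains approximately true as long as the cardinality is within $o(n!/n^{3/2})$ of $n!/2$, and no further. At that scale, codes with a fixed positive share of each parity appear. We showed that for large $n$ the nearly optimal ones are close to two-ball codes, and we determined the order of this closeness. Two questions remain.

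\begin{enumerate}
\item Two-ball codes are not always optimal for $n=5$. For large $n$, is each of them a largest code of distance $2$ with its number of even codewords?
\item Our proof fixes $\beta$ before letting $n$ grow. What is the right form of Theorem~\ref{thm:main} when the share of one parity tends to $0$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.
\bibitem{BBJ} M. Barchiesi, A. Brancolini, and V. Julin. Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. \emph{Ann. Probab.} 45, 2017.
\bibitem{BM} A. Barg and A. Mazumdar. Codes in permutations and error correction for rank modulation. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{BaM} F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 2000.
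\bibitem{Be} E. A. Bender. Central and local limit theorems applied to asymptotic enumeration. \emph{J. Combin. Theory Ser. A} 15, 1973.
\bibitem{Bo} S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25, 1997.
\bibitem{BE} S. Buzaglo and T. Etzion. Bounds on the size of permutation codes with the Kendall $\tau$-metric. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{CDE} M. Collares, J. Doolittle, and J. Erde. The evolution of random subgraphs of the permutahedron. arXiv:2404.17260.
\bibitem{Da} H. E. Daniels. The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika} 33, 1944.
\bibitem{El} R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.} 201, 2015.
\bibitem{Ha} L. H. Harper. Optimal numberings and isoperimetric problems on graphs. \emph{J. Combin. Theory} 1, 1966.
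\bibitem{Ho} W. Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{JR} B. Jany and A. Ravagnani. $t$-Balanced codes with the Kendall-$\tau$ metric. arXiv:2405.14228.
\bibitem{KL} P. Keevash and E. Long. Stability for vertex isoperimetry in the cube. \emph{J. Combin. Theory Ser. B} 145, 2020.
\bibitem{KW} J. K\"orner and V. K. Wei. Odd and even Hamming spheres also have minimum boundary. \emph{Discrete Math.} 51, 1984.
\bibitem{Ma} B. Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 1979.
\bibitem{MN} E. Mossel and J. Neeman. Robust dimension free isoperimetry in Gaussian space. \emph{Ann. Probab.} 43, 2015.
\bibitem{PR} M. Przykucki and A. Roberts. Vertex-isoperimetric stability in the hypercube. \emph{J. Combin. Theory Ser. A} 172, 2020.
\bibitem{RX} \'E. Ricard and Q. Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44, 2016.
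\end{thebibliography}

\end{document}
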